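# Using a Local-Maximum Inequality to Analyze a Distributed MIS Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Pemmaraju and Riaz (OPODIS 2016) showed that the tree MIS algorithm of Barenboim, Elkin, Pettie and Schneider can be used on graphs of arboricity $\alpha$. With suitable parameters, a degree-reduction step and a finishing step, it computes a maximal independent set with high probability in $O(\mathrm{poly}(\alpha)\sqrt{\log n\log\log n})$ rounds of the CONGEST model, when the nodes know $n$ and $\alpha$. Their proof applies read-$k$ inequalities to three families of events and calls on several other distributed algorithms.

We give a short, self-contained proof of this theorem. It rests on one inequality, proved by induction: under random priorities in a graph of maximum degree at most $\rho$, a set $U$ of nodes contains no local maximum with probability at most $2^{-|U|/\rho}$. This inequality yields the degree reduction, the progress in each scale and the shattering. The proof needs no Chernoff-type bound, no independence between distant nodes and no deterministic subroutine. It also lowers the dependence on $\alpha$ from $\alpha^9$ to $\alpha^2$, and to $\sqrt\alpha$ when $\alpha\le\log n/(\log\log n)^3$. Ghaffari's algorithm (SODA 2016) remains faster; our contribution is the simpler proof.

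## 1 Introduction

A *maximal independent set* (MIS) of a graph is a set of pairwise non-adjacent nodes such that every other node has a neighbor in the set. The randomized algorithms of Luby [11] and of Alon, Babai and Itai [1] find one in $O(\log n)$ communication rounds on any $n$-node graph. In the version studied by Métivier et al. [12], each active node draws a random *priority*. The local maxima join the independent set and leave the graph together with their neighbors, and the step is repeated.

Lenzen and Wattenhofer [10] used this step to obtain a sublogarithmic algorithm for unoriented trees. Barenboim et al. [2] reached $O(\sqrt{\log n\log\log n})$ rounds on trees with a version in which nodes above a degree cutoff sit out. Pemmaraju and Riaz [13] extended that algorithm to graphs of *arboricity* at most $\alpha$, that is, graphs whose edges can be split into $\alpha$ forests. Their bound is $O(\alpha^9\sqrt{\log n\log\log n})$ rounds in the CONGEST model, where messages have $O(\log n)$ bits.

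The obstacle beyond trees is that short cycles make the events at nearby nodes dependent. The analysis in [13] orients the edges so that every node has at most $\alpha$ parents. It shows that many nodes beat their parents, conditions on this, and then shows that some of them also beat their children. Each stage uses a read-$k$ inequality of Gavinsky et al. [6]. Baumecker et al. [3], who adopt this method for ruling sets, observe that the conditioning correlates the priorities, and they supply the missing argument with the Harris–FKG inequality.

We show that the two-stage comparison is unnecessary. The degree cutoff alone makes every large set of competing nodes very likely to contain a winner, in any graph. Arboricity is needed only to show that certain sets are large.

### 1.1 A Local-Maximum Inequality

Give the nodes of a graph independent uniform priorities in $(0,1)$. A node is a *local maximum* if its priority exceeds those of all its neighbors.

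**Theorem 1.1.** *Let $F$ be a graph of maximum degree at most $\rho$, where $\rho\ge1$. For every set $U$ of nodes,*
$$\Pr(\text{no node of } U \text{ is a local maximum})\le 2^{-|U|/\rho}.$$

*Proof.* Call this probability $f(U)$. We use induction on $|U|$, the empty set being trivial. Let $X$ be the set of nodes outside $U$ with a neighbor in $U$, and let $d_x$ be the number of neighbors of $x\in X$ in $U$. Then $1\le d_x\le\rho$ and $\sum_{x\in X} d_x\le\rho|U|$.

The node of highest priority in $U\cup X$ is uniformly distributed. If it lies in $U$, it is a local maximum. Suppose instead that it is $x\in X$, and let $U_x$ consist of the $|U|-d_x$ nodes of $U$ not adjacent to $x$. These nodes and all their neighbors lie in $(U\cup X)\setminus\{x\}$, and the relative order of that set is still uniform. So $U_x$ contains no local maximum with conditional probability $f(U_x)$. By induction, and since $2^z\le1+z$ for $0\le z\le1$,
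$$f(U)\le\frac{\sum_{x\in X}2^{-(|U|-d_x)/\rho}}{|U|+|X|}\le 2^{-|U|/\rho}\cdot\frac{\sum_{x\in X}(1+d_x/\rho)}{|U|+|X|}\le 2^{-|U|/\rho}.\qquad\square$$

Equality holds when $F$ is a disjoint union of copies of $K_{\rho,\rho}$ and $U$ consists of one side of each copy.

Examining the top node of a neighborhood is a standard device; see [12] and [7, Claim 2.1]. A sequential view of one round is used for matchings in [8]. The closest estimates we know are those in [13] and [3], which find a winner in a large set of low-degree nodes by using bounded arboricity and read-$k$ inequalities.

### 1.2 Our Result

Logarithms are to base 2, and $n\ge4$. As in [13], the nodes know $n$ and $\alpha$. Any integer upper bound $1\le\alpha\le n$ on the arboricity will do. *With high probability* (whp) means with probability at least $1-n^{-c}$, for an arbitrary fixed $c\ge1$. Put $\lambda=\log(\alpha\log n)$.

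**Theorem 1.2.** *With the parameter values, degree reduction and finishing step of Section 2, the tree MIS algorithm of Barenboim et al. computes an MIS of any $n$-node graph of arboricity at most $\alpha$ whp, in*
$$O\big(\sqrt{\alpha\lambda\log n}+\alpha\lambda^2\big)$$
*CONGEST rounds. This is $O(\alpha^2\sqrt{\log n\log\log n})$ for every $\alpha$, and $O(\sqrt{\alpha\log n\log\log n})$ when $\alpha\le\log n/(\log\log n)^3$.*

This gives the main theorem of [13], with a smaller polynomial in $\alpha$. The proof uses no outside result.

The other known route to such a running time is Ghaffari's algorithm [7], which achieves the better bound $O(\log\alpha+\sqrt{\log n})$. It is stated for unbounded messages; see [13] for its use in CONGEST. That route concerns a different algorithm and has four parts:

1. the degree reduction of [2];
2. an analysis of adaptive marking probabilities;
3. a shattering argument for well-separated sets of nodes, whose treatment of dependencies was recently corrected by Davies-Peck et al. [5];
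4. a deterministic algorithm for the remaining components.

In our proof, degree reduction and progress are both short applications of Theorem 1.1. Because that theorem holds for *every* set, we bound the probability that all nodes of a set fail without requiring them to be far apart. Shattering is then a direct union bound. For maximum degree $\Delta$, it leaves components of $O(\log_\Delta n)$ nodes, compared with $\mathrm{poly}(\Delta)\log_\Delta n$ in [7, 13]. These are small enough to finish at the rate of one node per iteration.

Several ingredients are borrowed. The algorithm, its invariant, the split into large and small neighborhoods, and the idea of the degree reduction come from [2]. The union bound over subsets of a fixed size is a standard substitute for a Chernoff bound [14]. Counting connected sets of failed nodes goes back to Beck [4]. Balancing about $\sqrt{\log n}$ random rounds against leftover structures of about that size appears in the work of Kothapalli et al. [9] on coloring.

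## 2 MIS Algorithm for Bounded Arboricity Graphs

Let $G$ be the input graph. The algorithm keeps an independent set $I$, a set $B$ of postponed or *bad* nodes, and a set $V_{IB}$ of *active* nodes. At the start, $I$ and $B$ are empty and all nodes are active. The *degree* of an active node means its current number of active neighbors.

Every part of the algorithm uses the following *iteration*, applied to a set $R\subseteq V_{IB}$ with a cutoff $\rho$.

> **Iterate$(R,\rho)$**
>
> 1. A node of $R$ is *competitive* if it has at most $\rho$ neighbors in $R$. Competitive nodes draw fresh uniform priorities in $(0,1)$. The other nodes of $R$ take priority 0.
> 2. A competitive node *wins* if its priority exceeds those of all its neighbors in $R$.
> 3. The winners join $I$. They and all their neighbors in $G$ leave $V_{IB}$.

Let $x=\sqrt{\log n/(\alpha\lambda)}$. Let $\Theta$ be the least integer for which
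$$\Delta:=2^{\Theta+2}\alpha\ \ge\ 10^4\alpha^8\,2^{x}.$$
A preliminary step will reduce the maximum degree to $\Delta$. The main algorithm then runs through *scales* $k=1,\dots,\Theta$, with
$$L=4\log\Delta,\qquad \rho_k=\frac{\Delta}{2^{k-1}},\qquad \Lambda_k=\left\lceil 8\alpha\log(64\alpha L)+\frac{128\alpha^2L}{\rho_k}\right\rceil .$$
Thus $\rho_1=\Delta$ and $\rho_\Theta=8\alpha$. In scale $k$, a node is *high* if it is active and has degree more than $\rho_k/2$.

> **Algorithm 1: BoundedArbIndependentSet**
>
> For $k=1,\dots,\Theta$:
>
> (a) Run Iterate$(V_{IB},\rho_k)$ $\Lambda_k$ times.
>
> (b) If $k<\Theta$, let $B_k$ be the set of active nodes with more than $\rho_k/8$ high neighbors. If $k=\Theta$, let $B_k=V_{IB}$. Move $B_k$ from $V_{IB}$ to $B$.

This is the algorithm of [2, Section 8] and [13] with our parameter values. We omit the additive $\alpha$ that [13] includes in the threshold for high nodes.

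In [13], every scale has the same number of iterations, and another procedure takes over at degree $\mathrm{poly}(\alpha\log\Delta)$. Algorithm 1 can be put in that form too. The analysis uses only a lower bound on $\Lambda_k$, so the single value $\lceil8\alpha\log(64\alpha L)+512\alpha\rceil$ can serve for all scales with $\rho_k\ge\alpha\log\Delta$, at the same asymptotic cost. The remaining scales, including the last, then belong to the finishing procedure.

### 2.1 Finishing Up

The complete algorithm adds a degree reduction before Algorithm 1 and processes the bad nodes after it. Let $t=\lceil(c+2)\log n/\log\Delta\rceil$, so that $n\Delta^{-t}\le n^{-c-1}$.

> **Algorithm 2: ArbMIS**
>
> 1. Repeat $4t$ times: each active node of degree more than $\Delta$ selects any $\Delta$ of its active neighbors, and Iterate$(R,\sqrt\Delta)$ is run on the set $R$ of all selected nodes.
> 2. Run Algorithm 1.
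> 3. Reactivate the nodes of $B$ that have no neighbor in $I$, and run Iterate$(V_{IB},\Delta)$ $t$ times.

**Theorem 2.1.** *On an $n$-node graph of arboricity at most $\alpha$, ArbMIS can be implemented in $O(\sqrt{\alpha\lambda\log n}+\alpha\lambda^2)$ CONGEST rounds so that $I$ is an MIS at the end with probability at least $1-n^{-c}$.*

## 3 Analysis of BoundedArbIndependentSet

Statements about Algorithm 1 assume that all degrees are at most $\Delta$ when it starts. Lemma 3.6 shows that this holds whp. The algorithm then maintains the following property in every execution.

> **Invariant.** Throughout scale $k$, every active node has at most $\rho_k/4$ active neighbors of degree more than $\rho_k$.

For $k=1$ there are no such neighbors. Since $\rho_{k+1}=\rho_k/2$, Step (b) of scale $k$ removes every node that would violate the Invariant at the start of scale $k+1$. Within a scale, nodes only leave and degrees only fall.

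Our main task is to show that Step (b) rarely applies: any fixed set $S$ lies in $B_k$ with probability at most $\Delta^{-4|S|}$.

**Notation.** A set *survives* an iteration if all its nodes are active afterwards. We write $\Gamma[S]$ for $S$ together with all neighbors of its nodes.

### 3.1 The Inequality in Action

**Lemma 3.1.** *Condition on the execution up to a call of Iterate$(R,\rho)$, and let $S$ be a set of active nodes. If $\Gamma[S]$ contains at least $u$ competitive nodes, then $S$ survives the call with probability at most $2^{-u/\rho}$.*

*Proof.* The competitive nodes induce a graph of maximum degree at most $\rho$, and its local maxima are the winners. If $S$ survives, then $\Gamma[S]$ contains no winner. Apply Theorem 1.1. $\square$

The next lemma is our only use of arboricity.

**Lemma 3.2.** *Let $S$ and $U$ be sets of nodes of $G$, possibly overlapping. If each node of $S$ has at least $d\ge2\alpha$ neighbors in $U$, then $|U|\ge d|S|/(2\alpha)$.*

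*Proof.* Root the trees of the $\alpha$ forests, so that each node has at most $\alpha$ parents. Each node of $S$ has at least $d-\alpha\ge d/2$ children in $U$, and each node of $U$ is counted as a child at most $\alpha$ times. $\square$

**Lemma 3.3.** *Condition on the execution up to the start of scale $k$. For any fixed set $W$, the probability that all nodes of $W$ are high after the $\Lambda_k$ iterations of the scale is at most $2^{-\Lambda_k|W|/(8\alpha)}$.*

*Proof.* Since degrees only fall, all nodes of $W$ must be high before each iteration, and $W$ must survive it. By the Invariant, a high node has at least $\rho_k/2-\rho_k/4=\rho_k/4\ge2\alpha$ competitive neighbors. So whenever all nodes of $W$ are high, Lemma 3.2 gives at least $\rho_k|W|/(8\alpha)$ competitive nodes in $\Gamma[W]$. By Lemma 3.1, $W$ then survives the next iteration with conditional probability at most $2^{-|W|/(8\alpha)}$. Multiply over the iterations. $\square$

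### 3.2 The Cost of the Invariant

A set with a large neighborhood is unlikely to survive even one iteration. A set with a small neighborhood has few choices for the high neighbors that could make it bad.

**Theorem 3.4.** *Condition on the execution up to the start of scale $k$. For any fixed set $S$,*
$$\Pr(S\subseteq B_k)\le2^{-L|S|}=\Delta^{-4|S|}.$$

*Proof.* Write $s=|S|$, $\rho=\rho_k$ and $\Lambda=\Lambda_k$. We may assume that $S$ is nonempty and that its nodes are active. The event $S\subseteq B_k$ requires $S$ to survive every iteration of the scale. Let $N$ be the set of active nodes with a neighbor in $S$ at the start of the scale.

**Case 1: $k<\Theta$ and $|N|\ge(L+1)\rho s$.** By the Invariant, at most $\rho s/4$ nodes of $N$ are not competitive in the first iteration, so at least $L\rho s$ are. By Lemma 3.1, $S$ survives that iteration with probability at most $2^{-Ls}$.

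**Case 2: $k<\Theta$ and $|N|<(L+1)\rho s$.** Here $\rho$ is a multiple of $16\alpha$, so $m=\rho s/(16\alpha)$ is a positive integer. If $S\subseteq B_k$, then after the last iteration each node of $S$ has more than $\rho/8\ge2\alpha$ high neighbors, all in $N$. By Lemma 3.2, at least $m$ nodes of $N$ are then high. Since $L\ge3$, the number of $m$-subsets of $N$ is at most
$$(e|N|/m)^m\le\big(16e\alpha(L+1)\big)^m\le(64\alpha L)^m.$$
Lemma 3.3, a union bound and the choice of $\Lambda$ give
$$\Pr(S\subseteq B_k)\le\big(64\alpha L\cdot2^{-\Lambda/(8\alpha)}\big)^m\le2^{-16\alpha Lm/\rho}=2^{-Ls}.$$

**Case 3: $k=\Theta$.** Now $\rho=8\alpha$ and $\Lambda\ge16\alpha L$. We claim that while all of $S$ is active, $\Gamma[S]$ contains at least $s/2$ competitive nodes. This is clear if at least half of $S$ is competitive. Otherwise, more than $s/2$ nodes of $S$ have degree above $8\alpha$. By the Invariant each of these has at least $2\alpha$ competitive neighbors, and Lemma 3.2 gives the claim.

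By Lemma 3.1, $S$ survives each iteration with conditional probability at most $2^{-s/(16\alpha)}$. It therefore survives all $\Lambda$ iterations with probability at most $2^{-Ls}$. $\square$

### 3.3 Finishing Up the MIS Computation

**Lemma 3.5.** *If Algorithm 1 starts with maximum degree at most $\Delta$, then with probability at least $1-n^{-c-1}$ every connected component of $G[B]$ has fewer than $t$ nodes.*

*Proof.* Fix a set $S$ of $t$ nodes. There are $\Theta^t\le\Delta^t$ ways to split it into possibly empty parts $S_1,\dots,S_\Theta$. For each split, applying Theorem 3.4 to the scales in order gives
$$\Pr(S_k\subseteq B_k\text{ for all }k)\le\prod_k\Delta^{-4|S_k|}=\Delta^{-4t}.$$
Hence $\Pr(S\subseteq B)\le\Delta^{-3t}$.

A component with at least $t$ nodes contains a connected set of exactly $t$ nodes. Every such set is the node set of a walk of length $2(t-1)$, obtained by going around a spanning tree. So the graph on which Algorithm 1 starts has at most $n\Delta^{2t}$ such sets. The probability that one of them lies in $B$ is at most $n\Delta^{-t}\le n^{-c-1}$. $\square$

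**Lemma 3.6.** *With probability at least $1-n^{-c-1}$, every active node has degree at most $\Delta$ after Step 1 of ArbMIS.*

*Proof.* Consider one repetition, conditioned on the past. Put $\rho=\sqrt\Delta\ge100\alpha^4$. Let $H$ be the set of active nodes of degree more than $\Delta$, so that $|R|\le\Delta|H|$. Let $R'$ be the set of non-competitive nodes of $R$, and let $H'$ be the set of nodes of $H$ with at least $\Delta/2$ neighbors in $R'$. Applying Lemma 3.2 to the pairs $(H',R')$ and $(R',R)$ gives
$$|H'|\le\frac{4\alpha}{\Delta}|R'|\le\frac{4\alpha}{\Delta}\cdot\frac{2\alpha}{\rho}|R|\le\frac{8\alpha^2}{\rho}|H|.$$
Each node of $H\setminus H'$ has at least $\Delta/2$ competitive neighbors among those it selected. By Lemma 3.1, it survives with probability at most $2^{-\rho/2}\le1/\rho$.

No new node enters $H$. The expected size of $H$ after the repetition is therefore at most $(9\alpha^2/\rho)|H|\le\Delta^{-1/4}|H|$. After $4t$ repetitions the expected size is at most $n\Delta^{-t}\le n^{-c-1}$, which also bounds the probability that $H$ is nonempty. $\square$

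*Proof of Theorems 2.1 and 1.2.*

**Correctness.** An active node never has a neighbor in $I$, and adjacent nodes never win together. So $I$ is independent.

Suppose that the conclusions of Lemmas 3.6 and 3.5 hold. No node is active after Step 2. All nodes reactivated in Step 3 are competitive, since their degrees are at most $\Delta$. In each iteration of that step, every component of $G[B]$ that still has active nodes loses at least one, namely the one of highest priority. After $t$ iterations none is left. Every node is then in $I$ or adjacent to $I$.

**Number of iterations.** We have $x\le\log\Delta=O(x+\lambda)$. In particular $\log\Delta=O(\log n)$, so $\log(64\alpha L)=O(\lambda)$. Also $\Theta\le\log\Delta$ and $\sum_k1/\rho_k\le1/(4\alpha)$. The total number of iterations is therefore
$$T=5t+\sum_{k=1}^{\Theta}\Lambda_k=O\Big(\frac{\log n}{x}+\alpha\lambda(x+\lambda)\Big)=O\big(\sqrt{\alpha\lambda\log n}+\alpha\lambda^2\big).$$
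Since $\lambda\le(1+\log\alpha)\log\log n$, this is $O(\alpha^2\sqrt{\log n\log\log n})$. If $\alpha\le\log n/(\log\log n)^3$, then $\lambda\le2\log\log n$ and $\alpha\lambda^3\le8\log n$. In that case the second term is within a constant factor of the first or smaller, so $T=O(\sqrt{\alpha\log n\log\log n})$.

**Message size.** Each iteration, selection and marking of bad nodes takes $O(1)$ rounds. Apart from priorities, neighbors exchange only a constant number of status bits in each. To send a priority, a node sends its first $b$ bits. The execution is unchanged unless two adjacent competitive nodes agree on these bits in some iteration. This has probability at most $Tn^22^{-b}$. Since $T$ is at most polynomial in $n$, some $b=O(\log n)$ makes it at most $n^{-c-1}$.

The total failure probability is at most $3n^{-c-1}\le n^{-c}$. $\square$

## References

[1] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7(4), 1986.

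[2] L. Barenboim, M. Elkin, S. Pettie and J. Schneider. The locality of distributed symmetry breaking. FOCS 2012; *J. ACM* 63(3), 2016. Section numbers refer to arXiv:1202.1983.

[3] M. Baumecker, R. Latypov, Y. Maus and J. Uitto. Near-optimal distributed 2-ruling sets on graphs with low arboricity. arXiv:2606.11974, 2026.

[4] J. Beck. An algorithmic approach to the Lovász local lemma I. *Random Structures & Algorithms* 2(4), 1991.

[5] P. Davies-Peck, M. Ghaffari, M. M. Halldórsson, Y. Maus and A. Nolin. Robust shattering arguments. arXiv:2606.27847, 2026.

[6] D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms* 47(1), 2015.

[7] M. Ghaffari. An improved distributed algorithm for maximal independent set. SODA 2016; arXiv:1506.05093.

[8] S. Khoury, M. Purohit, A. Schild and J. Wang. On the randomized locality of matching problems in regular graphs. arXiv:2510.19151, 2025.

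[9] K. Kothapalli, C. Scheideler, M. Onus and C. Schindelhauer. Distributed coloring in $\tilde O(\sqrt{\log n})$ bit rounds. IPDPS 2006.

[10] C. Lenzen and R. Wattenhofer. MIS on trees. PODC 2011.

[11] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM J. Comput.* 15(4), 1986.

[12] Y. Métivier, J. M. Robson, N. Saheb-Djahromi and A. Zemmari. An optimal bit complexity randomized distributed MIS algorithm. *Distributed Computing* 23, 2011.

[13] S. V. Pemmaraju and T. Riaz. Using read-$k$ inequalities to analyze a distributed MIS algorithm. OPODIS 2016; arXiv:1605.06486.

[14] J. P. Schmidt, A. Siegel and A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* 8(2), 1995.
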